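\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\trace}{\operatorname{trace}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[On the Wasserstein resolution of filter banks]{On the Wasserstein resolution of filter banks\\ and a two-sided Jackson theorem\\ for generalized trigonometric polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The state covariance of a linear filter bank determines the power spectrum of its input only up to an uncertainty set. We determine the worst-case size of this set in the Wasserstein distances, for every stable single-input bank whose state contains the current input. The formulas involve only the all-pass function of the bank, and they hold up to constants that are independent of the number and the location of the poles. For the transport cost $d^p$ the answer is a Carleson norm if $p<1$, the norm of an explicit Hankel matrix if $p=1$, and a pointwise maximum with a logarithmic correction if $p>1$. For $p\le 1$ the formulas also hold for several inputs, with constants that depend on their number. By duality they give the exact order of approximation of H\"older and Lipschitz classes by generalized trigonometric polynomials with prescribed poles. For a single input we also estimate from both sides the uncertainty set of an individual covariance, when the spectrum satisfies a Muckenhoupt-type condition ($p=1$) or is bounded above and below ($p\ge1$).
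\end{abstract}

\maketitle

\section{Introduction}

Jackson's theorem says that a function with Lipschitz constant one on the unit circle $\T$ lies within $O(1/n)$ of a trigonometric polynomial of degree less than $n$. In dual form, two power spectra of unit power with the same first $n$ covariance lags are within $O(1/n)$ of each other in the Wasserstein distance. The order $1/n$ is exact.

This paper finds the quantity that replaces $1/n$ when the poles are moved to arbitrary positions. We use the setting of Georgiou and Lindquist \cite{GL}. Let $(A,B)\in\mathbb C^{n\times n}\times\mathbb C^{n\times m}$ be reachable, with the spectrum of $A$ in the open unit disc $\D$, and let
\[
G(z)=(I-zA)^{-1}B .
\]
The functions $G^*\Lambda G$ on $\T$, with $\Lambda$ Hermitian, are the \emph{generalized trigonometric polynomials}. A \emph{spectrum} is a non-negative $m\times m$ matrix measure $\mu$ on $\T$. Its \emph{power} is $\trace\mu(\T)$, and its \emph{state covariance} is $R(\mu)=\int G\,d\mu\,G^*$. We assume throughout that the state contains the current input:
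\begin{equation}\label{eq:const}
C_0G(z)\equiv I\quad\text{for some }C_0\in\mathbb C^{m\times n}.
\end{equation}
Then spectra with equal state covariance have equal total mass. For $m=1$, condition \eqref{eq:const} says that $A$ is singular.

After a change of state coordinates, $AA^*+BB^*=I$. Complete $[A\ B]$ to a unitary matrix $\left[\begin{smallmatrix}A&B\\ C_1&D_1\end{smallmatrix}\right]$. Multiplying $AC_1^*+BD_1^*=0$ by $C_0$ gives $D_1=0$. The \emph{all-pass function} of the bank is
\[
\Phi(z)=zC_1G(z)=\sum_{k\ge1}\Phi_kz^k .
\]
For $m=1$ it equals $\det(zI-A^*)/\det(I-zA)$ up to a unimodular constant, and every finite Blaschke product that vanishes at the origin occurs.

Let $d$ be arc-length distance on $\T$. For $m=1$ and $0<p<\infty$, let $T_p(\mu,\mu')$ be the least cost of transporting $\mu$ to $\mu'$ with cost function $d^p$. The Wasserstein distance is $T_p^{1/p}$ if $p\ge 1$ and $T_p$ if $p\le1$. For $p\le1$, Kantorovich duality gives
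\begin{equation}\label{eq:dual}
T_p(\mu,\mu')=\sup_{v\in {\rm Lip}_p}\ \trace\int v\,d(\mu-\mu'),
\end{equation}
where ${\rm Lip}_p$ consists of the Hermitian-valued functions with $\|v(\zeta)-v(\eta)\|\le d(\zeta,\eta)^p$. For $m>1$ and $p\le1$ we take \eqref{eq:dual} as the definition; compare \cite{NG}. Put
\[
\Delta_p(R)=\sup\{T_p(\mu,\mu')\mid R(\mu)=R(\mu')=R\},
\]
and let $\Delta_p$ be the supremum of $\Delta_p(R)$ over the covariances of spectra of unit power.

\begin{theorem}[Resolution of a filter bank]\label{thm:main}
Assume \eqref{eq:const}. In each of the following cases
\[
c\,M_p(\Phi)\le\Delta_p\le C\,M_p(\Phi),
\]
where $c,C>0$ depend only on $p$ and $m$:
\begin{itemize}
\item[i)] $0<p<1$, and, with $dS$ denoting area measure,
\[
M_p(\Phi)=\sup_{\xi\in\D}\int_\D\frac{1-|\xi|^2}{|1-\bar\xi z|^2}\,\|\Phi(z)\|\,(1-|z|)^{p-1}\,dS(z);
\]
\item[ii)] $p=1$, and $M_1(\Phi)$ is the $\ell^2$ operator norm of the block Hankel matrix
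\[
\left[\frac{\Phi_{j+k-1}}{j+k-1}\right]_{j,k\ge1};
\]
\item[iii)] $1<p<\infty$, $m=1$, and
\[
M_p(\Phi)=\max_{z\in\D}\ |\Phi(z)|\left(\frac{1-|z|}{\log\big(e/|\Phi(z)|\big)}\right)^{p}.
\]
\end{itemize}
\end{theorem}

For a continuous Hermitian-valued $v$, let $E(v)=\min_\Lambda\max_\T\|v-G^*\Lambda G\|$, and let $\omega(v,\cdot)$ be the modulus of continuity of $v$.

\begin{corollary}[Jackson theorem for prescribed poles]\label{cor:jackson}
Assume \eqref{eq:const} and let $0<p\le1$. With constants that depend only on $p$ and $m$,
\[
c\,M_p(\Phi)\le\sup_{v\in{\rm Lip}_p}E(v)\le C\,M_p(\Phi).
\]
Moreover $E(v)\le C\,\omega(v,M_1(\Phi))$ for every continuous Hermitian-valued $v$.
\end{corollary}

The second theorem concerns a single covariance. Write $\cJ f(z)=\int_0^zf(\xi)\,d\xi/\xi$. Densities and $L^p$ norms on $\T$ refer to normalized Lebesgue measure $\sigma$, and $P[\,\cdot\,]$ is the Poisson integral.

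\begin{theorem}[Uncertainty at a given covariance]\label{thm:given}
Assume \eqref{eq:const} and $m=1$. Let $w$ be a spectral density and $R=R(w\,d\sigma)$.
\begin{itemize}
\item[i)] Suppose that $\log w\in L^1$, let $O$ be the outer function with $|O|=w$ on $\T$, and suppose that $\kappa=\sup_\D P[w]/|O|$ is finite. Then, with absolute constants,
\[
c\,\|\cJ(\Phi O)\|_1\le\Delta_1(R)\le C\kappa\,\|\cJ(\Phi O)\|_1 .
\]
\item[ii)] Suppose that $\kappa^{-1}\le w\le\kappa$ and $1\le p<\infty$. Then, with constants that depend only on $p$ and $\kappa$,
\[
c\,\|\cJ\Phi\|_p^p\le\Delta_p(R)\le C\,\|\cJ\Phi\|_p^p .
\]
In particular, $\Delta_2(R)$ is comparable to $\sum_k|\Phi_k|^2/k^2$.
\end{itemize}
\end{theorem}

For the delay line $G=[1,z,\dots,z^{n-1}]'$ we have $\Phi=z^n$, and all three expressions in Theorem~\ref{thm:main} are of order $n^{-p}$. The three regimes separate only when the poles move.

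\begin{remark}
One might expect the resolution to be set by the gain $\|G\|^2$ on the circle, which for $m=1$ equals the group delay $|\Phi'|$. Section~\ref{sec:examples} gives banks whose gain is of order $n$ at every frequency while $\Delta_1$ stays bounded away from zero. It also shows that $M_1(\Phi)$ cannot be replaced by $\max(1-|z|)|\Phi(z)|$, and that the logarithm in iii) cannot be dropped.
\end{remark}

\section{Motivation and notation}

If a stationary process $u_k$ with spectrum $\mu$ drives the system $x_{k+1}=Ax_k+Bu_k$, then the state has covariance $R(\mu)$. Filter-bank methods of spectral estimation \cite{THREE,structure,ME} measure this matrix and select one spectrum that is consistent with it. Whatever the selection rule, its worst-case error is at least half the diameter of the set of consistent spectra and at most the whole diameter. The diameter thus measures the resolution of the bank itself.

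Karlsson and Georgiou \cite{KG} proposed to measure this diameter in weakly continuous metrics. Their bounds, which cover scalar filter banks and involve the Blaschke product, are for metrics that compare Poisson integrals on a compact subset of the disc. Transport distances between spectra were advocated in \cite{GKT}. For polynomial moments, Wasserstein bounds of order $1/n$ are given in \cite{KV} for $p=1$ and in \cite{RW} for $p\geq1$; see \cite{SUW} for recent work on Jackson's constant.

For prescribed poles $1/a_k$, upper estimates of Jackson type in terms of $\sum(1-|a_k|)$ go back at least to Andersson and Ganelius \cite{AG}. That sum does not determine the order of approximation (Section~\ref{sec:examples}). The model for a two-sided answer is Newman's theorem on M\"untz polynomials \cite{Newman}. We are not aware of an earlier two-sided estimate that is valid for all pole configurations.

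Theorem~\ref{thm:given}\,i) covers the Muckenhoupt $A_2$ densities, since $\kappa\le\sup P[w]P[1/w]$ by Jensen's inequality. It can also be applied to any positive definite state covariance $R$. The maximum entropy spectrum of $R$ is $|V|^{-2}$, where
\[
V=(B^*R^{-1}B)^{-1/2}B^*R^{-1}G
\]
is the Fej\'er--Riesz factor of \cite{GL,ME}. One may then take the rational function $O=V^{-2}$, and $\kappa$ is finite, although it depends on $R$.

We write $\lesssim$ and $\asymp$ for inequalities and equivalences with constants that depend only on $p$ and $m$. We identify $z=e^{i(x+iy)}$ with $x+iy$. Functions on $\D$ then become $2\pi$-periodic functions on the upper half-plane, and measures on $\T$ become periodic measures on $\mathbb R$. Put $P_y\nu(x)=P[\nu](x+iy)$. For a matrix $X$, $\Re X=(X+X^*)/2$ and $|X|$ is the trace norm. For a matrix measure $\nu$, $|\nu|$ is its variation in that norm and $\|\nu\|=|\nu|(\T)$.

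If $\nu(\T)=0$ and $p\le 1$, put $\|\nu\|_{-p}=\sup_{v\in{\rm Lip}_p}|\trace\int v\,d\nu|$. Let $D_\nu$ be the right-continuous periodic primitive of $\nu$ with mean zero. Integration by parts gives
\begin{equation}\label{eq:flux}
\|\nu\|_{-1}\asymp\|D_\nu\|_1 .
\end{equation}
Dyadic intervals are those of the form $2\pi2^j[l,l+1)$ with $j,l\in\mathbb Z$. For such an interval $J$ we put $Q_J=J\times(0,|J|]$ and $W_J=J\times(|J|/2,|J|]$.

We use the following classical facts about scalar functions.
\begin{itemize}
\item[(F1)] For a positive measure $\lambda$ on $\D$, the norm of the embedding $H^1\subset L^1(\lambda)$ is comparable to the Carleson constant of $\lambda$, and to $\sup_\xi\int(1-|\xi|^2)|1-\bar\xi z|^{-2}d\lambda(z)$ \cite[Chapters II and VI]{Garnett}.
\item[(F2)] If $0<p<1$, $f\in H^1$ and $f(0)=0$, then $\|f\,d\sigma\|_{-p}\asymp\int_\D|f|(1-|z|)^{p-1}dS$. This is the duality theorem of \cite{DRS}, together with the boundedness of the Riesz projection on H\"older classes.
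\item[(F3)] If $\Psi(0)=0$, the norm of $h\mapsto\cJ(h\Psi)$ on $H^1$ is comparable to $\|\cJ\Psi\|_{BMO}$ \cite{AS}. By the theorems of Nehari and Fefferman, $\|\cJ\Psi\|_{BMO}\asymp M_1(\Psi)$ \cite[Chapter 1]{Peller}. The $BMO$ norm dominates the Bloch seminorm.
\item[(F4)] The Hardy--Littlewood maximal operator $\cM$ is bounded on $L^p$ for $p>1$. The nontangential maximal function of $g\in H^p$, $p\geq1$, has $L^p$ norm $\lesssim\|g\|_p$ \cite[Chapters I and II]{Garnett}.
\item[(F5)] If $1\le p<\infty$, $1/p+1/p'=1$, $g\in H^p$ and $b\in L^{p'}$, then
\[
\int_0^\infty\!\!\int_0^{2\pi}|\partial_xg|\,|\partial_xP_yb|\,y\,dx\,dy\lesssim\|g\|_p\|b\|_{p'} .
\]
For $p>1$ this follows from the Littlewood--Paley inequality. For $p=1$ it is Fefferman's inequality \cite[Section VI.4]{Garnett}.
\end{itemize}

\section{Invisible measures and monotone transport}

\subsection{The structure of invisible measures}
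Call a Hermitian measure $\nu$ \emph{invisible} if $R(\nu)=0$. If $\nu\ne0$ is invisible, its positive and negative parts $\nu_\pm$ have the same state covariance, and each has power $\|\nu\|/2$. Conversely, the difference of two spectra with the same covariance is invisible, and their common part need not be moved. Hence
\begin{equation}\label{eq:reduce}
\Delta_p=2\sup\big\{T_p(\nu_+,\nu_-)/\|\nu\|\ \big|\ \nu\neq0\text{ invisible}\big\}.
\end{equation}

That covariance constraints are interpolation conditions is well known \cite{structure,ME}. What we need in addition is the estimate \eqref{eq:key}. It controls a Cauchy integral by a Poisson integral wherever $\Phi$ is small.

\begin{lemma}\label{lem:key}
If $h$ is an $m\times m$ matrix function in $H^1$, then $\Re(h\Phi)\,d\sigma$ is invisible. Conversely, if $\nu$ is invisible, there is an analytic $h$ on $\D$ such that $P[\nu]=\Re(h\Phi)$ and
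\begin{equation}\label{eq:key}
\big(1-\|\Phi(z)\|^2\big)\,|h(z)|\le2P[|\nu|](z),\qquad z\in\D .
\end{equation}
\end{lemma}

\begin{proof}
Put $X=\int G\,d\nu$ and $R=R(\nu)$. Then $X=RC_0^*$ and $\nu(\T)=C_0X$. Since $zAG=G-B$,
\[
R-ARA^*=XB^*+BX^*-B\nu(\T)B^*.
\]
As $A$ is stable, $\nu$ is invisible if and only if $\int G\,d\nu=0$.

The unitary matrix in the definition of $\Phi$ maps $\left[\begin{smallmatrix}zG\\ I\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}G\\ \Phi\end{smallmatrix}\right]$. This gives the first two of the following identities, for $\zeta\in\T$, and the third is a resolvent identity:
\begin{gather*}
I-\Phi(\zeta)^*\Phi(z)=(1-\bar\zeta z)G(\zeta)^*G(z),\qquad
\Phi(\zeta)G(\zeta)^*=\zeta C_1(I-\zeta A)^{-1},\\
\Phi(\zeta)-\Phi(z)=(\zeta-z)\,C_1(I-zA)^{-1}G(\zeta).
\end{gather*}
If $h\in H^1$, both $Gh\Phi$ and $h\Phi G^*$ are $H^1$ functions that vanish at $0$. This proves the first assertion.

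Now let $\nu$ be invisible, and define
\[
F(z)=2\int\frac{d\nu(\zeta)}{1-\bar\zeta z}=2z\int\frac{d\nu(\zeta)}{\zeta-z},\qquad
h(z)=2\int\frac{d\nu(\zeta)\,\Phi(\zeta)^*}{1-\bar\zeta z}.
\]
Then $\Re F=P[\nu]$. The first identity gives $F=h\Phi$. The third gives
\[
2z\int\frac{\Phi(\zeta)\,d\nu(\zeta)}{\zeta-z}=\Phi(z)F(z).
\]
The Poisson kernel is $(1-\bar\zeta z)^{-1}+\overline{z/(\zeta-z)}$, so
\[
2P[\nu\Phi^*]=h+(\Phi h\Phi)^* .
\]
Since $\Phi$ is unitary on $\T$, \eqref{eq:key} follows.
\end{proof}

\subsection{The monotone coupling}\label{sec:coupling}
Let $\mu_\pm$ be scalar spectra of equal mass $s>0$, and put $D=D_{\mu_+-\mu_-}$. Choose right-continuous distribution functions $N_\pm$ of $\mu_\pm$ on $\mathbb R$ with $N_+-N_-=D$. Put
\[
x_\pm(t)=\inf\{x\mid N_\pm(x)\ge t\},\qquad t\in\mathbb R .
\]
Lebesgue measure on $0<t\le s$ defines, through $(x_+,x_-)$ modulo $2\pi$, a coupling of $\mu_+$ and $\mu_-$. Thus
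\begin{equation}\label{eq:monotone}
T_p(\mu_+,\mu_-)\le\int_0^s|x_+(t)-x_-(t)|^p\,dt .
\end{equation}
We call the open interval between $x_+(t)$ and $x_-(t)$ the \emph{trip} of $t$. We have
\begin{equation}\label{eq:trip}
x_+(t)\le x<x_-(t)\iff N_-(x)<t\le N_+(x),
\end{equation}
and likewise with the signs exchanged. In particular, the set of $t$ whose trip contains $x$ has measure at most $|D(x)|$.

\subsection{A damping lemma}
The next lemma is a dyadic form of an exponential weighting device due to Jones \cite{Jones}.

\begin{lemma}\label{lem:jones}
Let $\lambda$ be a positive measure on the upper half-plane that is finite on every $Q_J$. Put $a_J=\lambda(Q_J)/|J|$ and let $c>0$. Then, for each dyadic $J_0$,
\[
\sum_{J\subset J_0}e^{-ca_J}\lambda(W_J)\le|J_0|/c .
\]
\end{lemma}

\begin{proof}
Let $J'$ and $J''$ be the halves of $J$. The mean of $a_{J'}$ and $a_{J''}$ is $a_J-\lambda(W_J)/|J|$. Since $\beta(a)=1-e^{-ca}$ is concave,
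\[
c\,e^{-ca_J}\lambda(W_J)\le|J|\beta(a_J)-|J'|\beta(a_{J'})-|J''|\beta(a_{J''}).
\]
Sum over $J\subset J_0$ and use $0\le\beta\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$p\le1$}{p at most 1}}

The definition of $M_p$ applies to any matrix function $\Psi$ that is analytic on $\overline\D$ and vanishes at $0$. We claim that
\begin{equation}\label{eq:H1}
\sup\big\{\|\Re(h\Psi)\,d\sigma\|_{-p}\ \big|\ \|h\|_{H^1}\le1\big\}\asymp M_p(\Psi).
\end{equation}
Since $h$ can be replaced by $ih$, we may drop $\Re$. Since constants may depend on $m$, we may argue entry by entry, using scalar multiples of $I$ as $h$ for the lower bound. The scalar statement is (F2) and (F1) for $p<1$, and it is \eqref{eq:flux} and (F3) for $p=1$.

Lemma~\ref{lem:key}, \eqref{eq:reduce} and \eqref{eq:H1} give $\Delta_p\gtrsim M_p(\Phi)$.

For the upper bound, first note that
\begin{equation}\label{eq:bloch}
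(1-|z|)^p\|\Phi(z)\|\lesssim M_p(\Phi).
\end{equation}
For $p=1$ this is the Bloch bound in (F3). For $p<1$, take $\xi=z$ and use the sub-mean value property on the disc of radius $(1-|z|)/2$ about $z$.

Let $\delta$ be the least number such that $\|\Phi(z)\|\le1/2$ for $|z|\le e^{-\delta}$. By the Schwarz lemma $0<\delta\le\log2$, and \eqref{eq:bloch} gives $\delta^p\lesssim M_p(\Phi)$. Let $\nu$ be invisible and let $h$ be as in Lemma~\ref{lem:key}. Write $h_\delta(z)=h(e^{-\delta}z)$ and $\Phi_\delta(z)=\Phi(e^{-\delta}z)$. By \eqref{eq:key},
\[
P_\delta\nu=\Re(h_\delta\Phi_\delta),\qquad \|h_\delta\|_{H^1}\le\tfrac83\|\nu\| .
\]
The norm $M_p$ is rotation invariant and $\Phi_\delta$ is an average of rotations of $\Phi$. So $M_p(\Phi_\delta)\le M_p(\Phi)$, and \eqref{eq:H1} gives
\begin{equation}\label{eq:smoothed}
\|P_\delta\nu\,d\sigma\|_{-p}\lesssim M_p(\Phi)\|\nu\| .
\end{equation}

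Given $v\in{\rm Lip}_p$, write $v=P_\delta v_1+v_2$, where
\[
v_1=2v-P_\delta v,\qquad v_2=(I-P_\delta)^2v .
\]
Then $v_1/3\in{\rm Lip}_p$. The kernel of $\partial_y^2P_y$ has mean zero and is $O(y/(x^2+y^2)^2)$, so $\|\partial_y^2P_yv\|_\infty\lesssim y^{p-2}$. Therefore
\[
\|v_2\|_\infty\lesssim\int_0^\delta\!\!\int_0^\delta(s+t)^{p-2}ds\,dt\lesssim\delta^p .
\]
Together with \eqref{eq:smoothed}, this gives $|\trace\int v\,d\nu|\lesssim M_p(\Phi)\|\nu\|$. Parts i) and ii) follow from \eqref{eq:reduce}. \hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{cor:jackson}]
The invisible measures are the annihilator of the generalized trigonometric polynomials. By the Hahn--Banach theorem and \eqref{eq:reduce}, $\sup_{{\rm Lip}_p}E(v)=\Delta_p/2$.

For the last assertion, average $v$ over a sliding interval of length $M=M_1(\Phi)$. This changes $v$ by at most $\omega(v,M)$, and the average has Lipschitz constant at most $\omega(v,M)/M$.
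\end{proof}

\section{Proof of Theorem~\ref{thm:main} for \texorpdfstring{$p>1$}{p greater than 1}}

Now $m=1$. For a strictly convex cost, mass travels far only across arcs on which both spectra are nearly empty. By Lemma~\ref{lem:key}, such an arc forces an analytic function to be small. The logarithmic integral of that function limits the length of the arc, and this is the source of the logarithm in $M_p$.

\subsection{The lower bound}
Let the maximum that defines $M_p(\Phi)$ be attained at $z_0$. Put
\[
\phi=|\Phi(z_0)|,\qquad y_0=1-|z_0|,\qquad L=\log(e/\phi).
\]
By Jensen's inequality, part ii) and \eqref{eq:bloch}, $\Delta_p\ge\Delta_1^p\gtrsim(y_0\phi)^p$. We may therefore assume that $\phi$ is smaller than any given constant depending on $p$.

Let $\tau(z)=(z_0+z)/(1+\bar z_0z)$ and $\Psi=\Phi\circ\tau$. We have $|\tau'|\ge y_0/2$ on $\overline\D$, and hence $1-|\tau(z)|\ge y_0(1-|z|)/4$. Where $|\Psi|\ge\phi$ we have $\log(e/|\Psi|)\le L$. The maximality of $z_0$ therefore gives
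\begin{equation}\label{eq:growth}
|\Psi(z)|\le\phi\,\Big(\frac4{1-|z|}\Big)^p,\qquad z\in\D .
\end{equation}

Let $Z\subset\T$ be the union of the two arcs of length $2/L$ centred at $\pm1$. Let $\gamma_\pm$ be the polygonal path from $1$ through $\pm i/2$ to $-1$. At a point $z\in\gamma_\pm$ with $t=1-|z|>0$, the harmonic measure of $Z$ is at least $c_0\min\{1,1/(Lt)\}$, where $c_0$ is an absolute constant. Put $b=\max\{2,1/c_0\}$. Let $Y$ be the outer function of modulus $e^{-bL}$ on $Z$ and $1$ on the rest of $\T$, and let $H=\Psi Y$. Then
\begin{equation}\label{eq:Hbounds}
|H(0)|=e^{-2b/\pi}\phi,\qquad |H|\lesssim\phi\ \text{ on }\gamma_\pm .
\end{equation}
Indeed, for $t\le1/L$ we have $|H|\le e^{-L}\le\phi$. For $t\ge1/L$, \eqref{eq:growth} gives $|H|\le\phi(4/t)^pe^{-1/t}$.

Consider the Cauchy integrals
\[
\mathcal C_\pm(\xi)=\frac1{2\pi i}\int_{\gamma_\pm}\frac{H(z)}{z-\xi}\,dz .
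\]
By \eqref{eq:Hbounds}, the functions $\mathcal C_\pm/\phi$ obey fixed locally uniform bounds on the fixed connected domains $\mathbb C\setminus\gamma_\pm$. Also $\mathcal C_+(0)-\mathcal C_-(0)=H(0)$, so one of them is $\gtrsim1$ in modulus at the origin. By Montel's theorem and the identity theorem, that function is $\gtrsim1$ in modulus at some $\xi$ with $|\xi|=2$. For this $\xi$ we may deform the path to the upper half $\T_+$ of the circle. Hence, for a suitable unimodular $\alpha$, the real measure
\[
d\nu=\Re\Big(\frac{\alpha H(z)\,dz}{z-\xi}\Big)
\]
on $\T$ satisfies
\[
\nu(\T)=0,\qquad \|\nu\|\le2\pi,\qquad \nu(\T_+)\ge c\phi,\qquad |\nu|(Z)\le4e^{-2L}\le\phi^2 .
\]

Every coupling of $\nu_+$ and $\nu_-$ carries mass at least $c\phi$ from $\T_+$ to its complement. At least $c\phi-\phi^2\ge c\phi/2$ of this mass starts and ends outside $Z$, and so it travels at least $2/L$.

The image of $\nu$ under $\tau$ has the form $\Re(h\Phi)\,d\sigma$ with $h\in H^\infty$, so it is invisible. The map $\tau$ multiplies distances on $\T$ by at least $y_0/2$. By \eqref{eq:reduce},
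\[
\Delta_p\gtrsim\phi\,(y_0/L)^p=M_p(\Phi).
\]

\subsection{The upper bound}
Put $\delta=10M_p(\Phi)^{1/p}$. Since $\Delta_p\le\pi^p$, we may assume $\delta\le1$. For $y\ge\delta$ define
\[
L(y)=\log(ey/\delta),\qquad \varepsilon(y)=\big(\delta L(y)/y\big)^p .
\]
The function $\varepsilon$ is decreasing. We claim that
\begin{equation}\label{eq:envelope}
|\Phi(x+iy)|\le\tfrac12\quad\text{and}\quad|\Phi(x+iy)|\lesssim\varepsilon(y),\qquad y\ge\delta .
\end{equation}
For $\delta\le y\le1$ we have $1-|z|\ge y/2$. So $t=|\Phi|^{1/p}$ satisfies
\[
t\le\frac{\delta}{5y}\log\frac e{t^p}.
\]
This excludes $t^p\ge1/2$. It also shows that either $t\le\delta/y$ or $t\le p\,\delta L(y)/y$. For $y>1$, apply the Schwarz lemma in the disc $|z|\le e^{-1}$. This proves \eqref{eq:envelope}.

Let $\nu\ne0$ be invisible. Put $D=D_\nu$, take $h$ from Lemma~\ref{lem:key}, and let $f(x+iy)=h(x+iy+i\delta)$. Then
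\begin{equation}\label{eq:f}
|f|\le\tfrac83P_\delta|\nu|\ \text{ on }\mathbb R,\qquad
|P_{y+\delta}\nu(x)|\lesssim\varepsilon(y)\,|f(x+iy)|\ \text{ for }y\ge\delta .
\end{equation}
By (F4), the function $f^*=(\cM|f|^{1/2})^2$ satisfies $\|f^*\|_1\lesssim\|f\|_1\lesssim\|\nu\|$. We must show that $T_p(\nu_+,\nu_-)\lesssim\delta^p\|\nu\|$.

\medskip\noindent\emph{Step 1: reduction to disjoint intervals.}
Use the coupling of Section~\ref{sec:coupling} for $\nu_\pm$. Call a dyadic interval $I$ \emph{crossed} if $|I|\geq\delta$ and the closure of its concentric triple $3I$ lies in some trip. By \eqref{eq:trip}, $D$ has constant nonzero sign on $3I$. Since $D$ has mean zero, $3|I|<2\pi$. The maximal crossed intervals thus form a disjoint periodic family $\mathcal I$. The symbol $\sum'$ denotes a sum over those members that lie in $[0,2\pi)$.

For $I\in\mathcal I$, write $\ell$ for its length and $x_I$ for its centre. Fix a smooth $\chi\ge0$ that is supported in $(-3/2,3/2)$ and equals $1$ on $[-1,1]$. Put
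\[
\chi_I(x)=\ell^{-1}\chi\big((x-x_I)/\ell\big),\qquad D_I=\int\chi_ID\,dx .
\]
We claim that
\begin{equation}\label{eq:hole}
\tfrac12|\nu|(\bar I)+\inf_I|D|\le|D_I| .
\end{equation}
Suppose, say, that $N_-<t\le N_+$ on $3I$. At points $x\in3I$ to the left of $\bar I$ we have $D(x)\ge t-N_-(x)\ge\nu_-(\bar I)$. At points to the right we have $D(x)\ge N_+(x)-t\ge\nu_+(\bar I)$. Integrating against $\chi_I$ proves \eqref{eq:hole}.

A trip that meets $I$ either has an endpoint in $\bar I$ or covers $I$. By \eqref{eq:hole}, the corresponding values of $t$ have measure at most $2|D_I|$. On the other hand, a trip of length $r>12\delta$ contains a crossed interval of length at least $r/12$: take a dyadic interval that contains its midpoint and has length in $(r/12,r/6]$. So the trip meets some $I\in\mathcal I$ with $r\le12\ell$. By \eqref{eq:monotone} and periodicity,
\begin{equation}\label{eq:cost}
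T_p(\nu_+,\nu_-)\lesssim\delta^p\|\nu\|+\sum\nolimits'\ell^p|D_I| .
\end{equation}

\medskip\noindent\emph{Step 2: a first estimate of $D_I$.}
Fix an odd integer $k\ge2p+2$. Let $\psi$ be the $k$th derivative of an even smooth function supported in $(-1,1)$, chosen so that
\[
\int\frac{x\psi(x)}{1+x^2}\,dx=\frac1{2\pi}.
\]
This is possible because the $k$th derivative of $x/(1+x^2)$ is nonzero at $0$. Put $\psi_y=y^{-1}\psi(\cdot/y)$ and $\hat\psi(t)=\int\psi(x) e^{-itx}dx$. For integers $j\ne0$,
\[
\int_0^\infty\hat\psi(jy)e^{-|j|y}dy=\frac1{2\pi ij}.
\]
Comparing Fourier coefficients gives the Calder\'on formula $D=\int_0^\infty\psi_y*P_y\nu\,dy$ in the sense of distributions.

The function $\psi_y*\chi_I$ is supported in $|x-x_I|\le3\ell/2+y$, and its modulus is $\lesssim\min\{1,y/\ell\}^k/(\ell+y)$. Define
\begin{gather*}
\Gamma_I=\{x+iy\mid y\ge\delta,\ |x-x_I|\le2(\ell+y)\},\qquad
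K_I=\frac{\min\{1,y/\ell\}^k}{\ell+y}\,\mathbf 1_{\Gamma_I},\\
X_I=\iint K_I\,\varepsilon(y)\,|f|\,dx\,dy,\qquad q_I=P_\ell|\nu|(x_I),\qquad f_I=\inf_If^* .
\end{gather*}
Split the Calder\'on formula at height $2\delta$. For $y\le2\delta$, the semigroup property and Harnack's inequality give $\int_{|x-x_I|\le4\ell}P_y|\nu|\,dx\lesssim\ell q_I$. Above $2\delta$, replace $y$ by $y+\delta$ and use \eqref{eq:f}. We obtain
\begin{equation}\label{eq:DI}
|D_I|\lesssim\delta(\delta/\ell)^kq_I+X_I .
\end{equation}

Since $|f|^{1/2}$ is subharmonic, $|f(x+iy)|\lesssim(1+|x-x'|/y)^2f^*(x')$ for every $x'$. Hence $|f|\lesssim(1+\ell/y)^2f_I$ on $\Gamma_I$. For $\delta\le y\le\ell$ we have $\varepsilon(y)\le(\ell/y)^p\varepsilon(\ell)$. Since $p>1$, we also have $\int_\ell^\infty\varepsilon\,dy\lesssim\ell\varepsilon(\ell)$. Therefore
\begin{equation}\label{eq:crude}
X_I\lesssim\ell\,\varepsilon(\ell)f_I .
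\end{equation}

By Harnack's inequality, the sum of $\ell q_I$ over the dyadic intervals of a fixed length in one period is $\lesssim\|\nu\|$. Summing over the lengths $\ell\ge\delta$, we see that the first term of \eqref{eq:DI} contributes $\lesssim\delta^p\|\nu\|$ to \eqref{eq:cost}. The same holds for the terms $X_I$ with $f_I\le(\delta/\ell)^{1/2}q_I$, because for these \eqref{eq:crude} gives
\[
\ell^pX_I\lesssim\delta^pL(\ell)^p(\delta/\ell)^{1/2}\,\ell q_I .
\]
Remove these intervals from $\mathcal I$. It remains to prove
\begin{equation}\label{eq:goal}
\sum\nolimits'\ell^pX_I\lesssim\delta^p\|\nu\|,
\end{equation}
where now every $I\in\mathcal I$ satisfies $q_I<(\ell/\delta)^{1/2}f_I$.

\medskip\noindent\emph{Step 3: $f$ is small on the remaining intervals.}
Let $I^\circ$ be the middle half of $I$. By \eqref{eq:f} and the decay of the Poisson kernel,
\[
\int_{I^\circ}|f|\,dx\lesssim|\nu|(I)+\delta q_I .
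\]
Now use \eqref{eq:hole}, \eqref{eq:DI}, \eqref{eq:crude}, the bound on $q_I$, and $\varepsilon(\ell)\lesssim(\delta/\ell)^{1/2}$. They give
\begin{equation}\label{eq:small}
\int_{I^\circ}|f|\,dx\lesssim(\delta/\ell)^{1/2}\ell f_I\lesssim e^{-L(\ell)/2}\int_If^*dx .
\end{equation}
Let $U_I$ be the half-plane Poisson integral of $\frac12L(\ell)\mathbf 1_{I^\circ}$, and let $U=\sum_{I\in\mathcal I}U_I$. This is a bounded periodic harmonic function. Let $\tilde U$ be its conjugate and put $g=fe^{U+i\tilde U}$. The intervals are disjoint, so \eqref{eq:small} gives
\begin{equation}\label{eq:g}
|f|=|g|e^{-U},\qquad \|g\|_{H^1}\lesssim\|f\|_1+\|f^*\|_1\lesssim\|\nu\| .
\end{equation}

\medskip\noindent\emph{Step 4: a Carleson estimate.}
Define
\[
d\lambda_I=\big(\ell L(y)/y\big)^pK_I\,e^{-U_I/2}\,dx\,dy,\qquad\lambda=\sum_{I\in\mathcal I}\lambda_I .
\]
By \eqref{eq:g}, the inequality $U\ge U_I$, and periodicity,
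\begin{equation}\label{eq:embed}
\sum\nolimits'\ell^pX_I\le\delta^p\iint_{0\le x<2\pi}|g|\,e^{-U/2}\,d\lambda .
\end{equation}

Fix $I$ and write $L=L(\ell)$. Wherever $|x-x_I|\le6(\ell+y)$, we have
\begin{equation}\label{eq:UI}
U_I(x+iy)\gtrsim\frac{L\,\ell y}{(\ell+y)^2}.
\end{equation}
For $y\le\ell$, since $k\ge2p$, the density of $\lambda_I$ is at most
\[
\ell^{-1}(Ly/\ell)^pe^{-cLy/\ell}\lesssim\ell^{-1}.
\]
For $y\ge\ell$, substitute $y=\ell Ls$ and note that $L(y)\le L\,(2+\log^+s)$. The mass of $\lambda_I$ above height $\ell$ is then at most
\[
4\ell L\int_0^\infty\Big(\frac{2+\log^+s}{s}\Big)^pe^{-c/s}\,ds\lesssim\ell L .
\]
Consequently, for dyadic $J$, we have $\lambda_I(Q_J)\lesssim|J|^2/\ell$ if $|J|\le\ell$, and $\lambda_I(Q_J)\lesssim\ell L$ if $|J|\ge\ell$.

If $Q_J$ meets $\Gamma_I$, then \eqref{eq:UI} holds on $W_J$. Otherwise $\lambda_I(Q_J)=0$. In all cases $\lambda_I(Q_J)\lesssim|J|\inf_{W_J}U_I$. Summing over $I$ gives
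\[
\tfrac12U\ge c\,\lambda(Q_J)/|J|\quad\text{on }W_J .
\]
By Lemma~\ref{lem:jones}, the measure $e^{-U/2}d\lambda$ gives mass $\lesssim|J|$ to every dyadic box $Q_J$. Taking $J$ arbitrarily long shows that its total mass over one period is $\lesssim1$. One period of it is therefore a Carleson measure on $\D$ with constant $\lesssim1$. Now (F1), \eqref{eq:g} and \eqref{eq:embed} give \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:main}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:given}}

Suppose that $O\in H^1$ satisfies $|O|\le w$ on $\T$ and $P[w]\le K|O|$ in $\D$. In part i) we take the outer function and $K=\kappa$. In part ii) we take $O=1/\kappa$ and $K=\kappa^2$. Put $g=\cJ(\Phi O)$, so that $\partial_xg=i\Phi O$. We first show that, for $1\le p<\infty$,
\begin{equation}\label{eq:Lp}
\|g\|_p\lesssim\sup_{R(\mu)=R}\|D_{\mu-w\,d\sigma}\|_p\lesssim K\|g\|_p .
\end{equation}

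For $\alpha\in\{1,i\}$, the density $w+\Re(\alpha\Phi O)$ is non-negative and has covariance $R$. The corresponding primitive is $\Im(\alpha g)/2\pi$. This proves the first inequality.

For the second, let $\nu=\mu-w\,d\sigma$ and $u=P[\nu]=\Re(h\Phi)$. Since $\mu\geq0$, we have $P[|\nu|]\le u+2P[w]$. Where $|\Phi|\le1/4$, \eqref{eq:key} gives $|u|\le\frac8{15}P[|\nu|]$. Hence
\begin{equation}\label{eq:strong}
P[|\nu|]\le5K|O|\quad\text{and}\quad|u|\le11K|\partial_xg|\qquad\text{where }|\Phi|\le\tfrac14 .
\end{equation}
For a smooth real periodic $v$, comparison of Fourier coefficients gives
\begin{equation}\label{eq:pairing}
\int_0^{2\pi}v'D_\nu\,dx=\frac2\pi\int_0^\infty\!\!\int_0^{2\pi}u\;\partial_xP_y(v')\;y\,dx\,dy .
\end{equation}
By \eqref{eq:strong} and (F5), the region $|\Phi|\le1/4$ contributes $\lesssim K\|g\|_p\|v'\|_{p'}$.

The remaining region is covered by the boxes $Q_I$, where $I\subset[0,2\pi)$ runs over the maximal dyadic intervals for which $W_I$ meets $\{|\Phi|>1/4\}$. Since $|\Phi|\le e^{-y}$, the interval $[0,2\pi)$ is not among them. So the union of $W_I$ and the corresponding set of the parent of $I$, which is connected, contains a point $z_I$ with $|\Phi(z_I)|=1/4$.

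Put $s_I=|I|\,P[|\nu|](z_I)$. By \eqref{eq:strong}, $s_I\le20K|I|\,|\partial_xg(z_I)|$. By Cauchy's estimate, $s_I/K$ is dominated on $I$ by a nontangential maximal function of $g$ of fixed aperture. Thus (F4) gives
\[
\sum_Is_I^p|I|\lesssim K^p\|g\|_p^p .
\]
For $y\le|I|$, the function $P_y|\nu|$ has integral $\lesssim s_I$ over $I$ and supremum $\lesssim s_I/y$ on $I$. Its norm in $L^p(I)$ is therefore $\lesssim s_Iy^{1/p-1}$. Also $y|\partial_xP_y(v')|\lesssim\cM v'$. By H\"older's inequality, the boxes contribute to \eqref{eq:pairing} at most a constant times
\[
\sum_Is_I|I|^{1/p}\|\cM v'\|_{L^{p'}(I)}\lesssim K\|g\|_p\|v'\|_{p'} .
\]
Since $D_\nu$ has mean zero and $v'$ is an arbitrary smooth function of mean zero, \eqref{eq:Lp} follows.

Since $T_p^{1/p}$ is a metric, $\Delta_p(R)\asymp\sup_{R(\mu)=R}T_p(w\,d\sigma,\mu)$. For $p=1$, both parts now follow from \eqref{eq:flux} and \eqref{eq:Lp}.

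For $p>1$ and $\kappa^{-1}\le w\le\kappa$, it remains to check that $T_p(w\,d\sigma,\mu)\asymp\|D_\nu\|_p^p$, with constants now allowed to depend on $\kappa$. Comparisons of this kind are known (see \cite{Peyre} for $p=2$), and we include the short argument.

In the monotone coupling, let $x_0$ be the endpoint of a trip that belongs to $w\,d\sigma$. By \eqref{eq:trip}, $|D_\nu(x)|\ge|x-x_0|/(2\pi\kappa)$ along the trip. So the $p$th power of its length is $\lesssim\int_{\rm trip}|D_\nu|^{p-1}dx$. Integration in $t$ gives $T_p\lesssim\|D_\nu\|_p^p$.

Conversely, $|v(\zeta)-v(\eta)|\le2d(\zeta,\eta)\,\cM v'(\zeta)$. Integrating this against an optimal coupling, and using $w\le\kappa$ and (F4), gives $|\int v\,d\nu|\lesssim T_p^{1/p}\|v'\|_{p'}$. Hence $\|D_\nu\|_p^p\lesssim T_p$. \hfill$\Box$

\section{Examples}\label{sec:examples}

In this section $m=1$. Put $\phi(r)=\max_{|z|=r}|\Phi(z)|$. For $p\le1$ we have the elementary bound
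\begin{equation}\label{eq:radial}
M_p(\Phi)\lesssim\int_0^1\phi(r)(1-r)^{p-1}\frac{dr}r .
\end{equation}
For $p<1$, integrate first over circles. For $p=1$, use $M_1(\Phi)\le\|\cJ\Phi\|_\infty$. The bound holds for every function that is analytic on $\overline\D$ and vanishes at $0$.

\subsection{The Blaschke sum}
Let $a_k$ be the eigenvalues of $A$ and $\Sigma=\sum(1-|a_k|)$. A Blaschke factor $b$ with zero $\bar a_k$ satisfies $1-|b(z)|^2\ge(1-|a_k|)(1-|z|)$. Hence $\phi(r)\le e^{-\Sigma(1-r)/2}$. Theorem~\ref{thm:main}\,iii) gives $\Delta_p\lesssim\Sigma^{-p}$ for $p>1$, and Jensen's inequality extends this to all $p>0$.

\subsection{A comb filter}
Let $N\ge2$, $0<\epsilon\le1/2$, and
\[
\Phi(z)=z\,\frac{z^N+\epsilon}{1+\epsilon z^N}.
\]
The gain $\|G\|^2=|\Phi'|$ lies between $1+N/3$ and $1+3N$ at every frequency. We have $\phi(r)\le2r(\epsilon+r^N)$, while $\Phi(1/2)\ge\epsilon/2$ and $\Phi(1-1/N)\gtrsim1$. Theorem~\ref{thm:main}, with \eqref{eq:bloch} and \eqref{eq:radial}, yields
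\[
\Delta_p\asymp
\begin{cases}
N^{-p}+\epsilon,& 0<p\le1,\\[2pt]
N^{-p}+\epsilon\,\big(\log(1/\epsilon)\big)^{-p},&p>1 .
\end{cases}
\]
For $\epsilon=1/2$, the uncertainty does not tend to zero as $N\to\infty$, although the gain is comparable to that of a delay line. For $\epsilon=1/N$ we have $\Delta_1\asymp1/N$, whereas the Blaschke sum gives only $O(1/\log N)$.

\subsection{The Hankel norm is needed}
Let $\Psi(z)=a\sum_{j=1}^s2^jz^{2^j}$ with $a=2^{-s-2}$, so that $|\Psi|\le1/2$ on $\T$. Let $\Psi^*(z)=\overline{\Psi(1/\bar z)}$. For $N>2^s$,
\[
\Phi=\frac{\Psi+z^N}{1+z^N\Psi^*}
\]
is a finite Blaschke product with $\Phi(0)=0$ and $|\Phi-\Psi|\le2|z|^{N-2^s}$. By \eqref{eq:radial}, $M_1(\Phi-\Psi)\to0$ as $N\to\infty$. The first column of the Hankel matrix shows that $M_1(\Psi)\ge a\sqrt s$, while $(1-|z|)|\Psi(z)|\lesssim a$. So the ratio of $\Delta_1$ to $\max(1-|z|)|\Phi(z)|$ is unbounded over all banks.

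\subsection{Resolution in a band}
To emphasize a band of width about $1-|\xi|$ around $\arg\xi$, replace $d(\zeta,\eta)$ by $d(b(\zeta),b(\eta))$, where $b(z)=(z-\xi)/(1-\bar\xi z)$. Write $\Phi=z\Theta$. The entries of $G$ span the rational functions whose poles are among those of $\Theta$, counted with multiplicity. This description is preserved by composition with $b^{-1}$. Theorem~\ref{thm:main} therefore holds for the warped distance, with the same constants, after $\Phi$ is replaced by $z\,\Theta(b^{-1}(z))$.

\end{document}
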